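# THE ANGLE CONDITION FOR INCREMENTAL GRADIENT METHODS AND THE NEED FOR OSCILLATING STEPSIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas observed that in one dimension, far from the solution, a cycle of the least mean squares (LMS) method through $m$ data blocks is worth about $m$ steepest descent iterations. He suggested that a large gain persists in higher dimensions if most block gradients make an acute angle with the cost gradient. We determine what this angle condition yields. Let $L$ bound the curvature of the blocks, and let $\lambda$ be the smallest curvature of their sum. For linear least squares problems in which the blocks satisfying the condition carry a fixed fraction of the Hessian, a sawtooth stepsize halves the error every $O(L/\lambda+\log^2m)$ cycles, in any order of the blocks, down to a level set by the optimal residual. Apart from the additive term, this is the rate of random sampling. The oscillation is essential: on a consistent three-dimensional problem satisfying the condition, the sawtooth attains relative error $m^{-3}$ in $O(\log^3m)$ cycles, while every prescribed monotone stepsize sequence bounded by $1/L$ needs $\Omega(\sqrt m)$ cycles from some starting point. We prove a similar upper bound for smooth nonnegative convex blocks that all satisfy the condition up to an additive tolerance. When all blocks of a linear least squares problem satisfy it, we also obtain convergence to the exact solution at the same rate, up to logarithmic factors.

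**Key words.** incremental gradient methods, least squares, cyclic stepsizes, proximal methods

**AMS subject classifications.** 65K05, 65F10, 65F20, 90C25

## 1. Introduction.

Our subject is the problem

$$\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x)\qquad\text{subject to}\quad x\in\Re^n,\tag{1}$$

where $m\ge2$. Throughout, each *data block* $f_i$ is convex and nonnegative, its gradient is Lipschitz continuous with constant $L$, and $f$ is strongly convex with modulus $\lambda$. We denote by $x^*$ the solution, by $f^*$ the optimal value, and by $\Lambda\le mL$ the smallest Lipschitz constant of $\nabla f$. We set

$$\kappa=\Lambda/\lambda,\qquad \ell=\lceil\log_2m\rceil .$$

Norms are Euclidean, a prime denotes transposition, and the constants in $O(\cdot)$ are absolute. The main special case is the linear least squares problem

$$f_i(x)=\tfrac12\|A_ix-b_i\|^2,\qquad Q_i=A_i'A_i,\qquad Q=\sum_{i=1}^mQ_i,\tag{2}$$

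for which $\lambda$ and $\Lambda$ are the extreme eigenvalues of $Q$. It is called *consistent* if $f^*=0$.

A cycle of the incremental gradient method, which in the case (2) is the LMS method, is given by

$$\psi_0=x^k,\qquad \psi_i=\psi_{i-1}-\alpha^k\nabla f_i(\psi_{i-1}),\quad i=1,\ldots,m,\qquad x^{k+1}=\psi_m.\tag{3}$$

Unless an order is specified, the blocks may be renumbered arbitrarily before each cycle.

The hybrid methods of Bertsekas [Ber97] are motivated by the speed of (3) far from the solution. For one-dimensional least squares problems, he notes that outside the interval spanned by the minima of the blocks, one cycle does roughly the work of $m$ steepest descent iterations. For higher dimensions he singles out the *angle condition*

$$Q_iQ+QQ_i\succeq0,\tag{4}$$

whose strict form is [Ber97, (13)]. It says that the leading terms $Q_ix$ of $\nabla f_i(x)$ and $Qx$ of $\nabla f(x)$ never make an obtuse angle. He argues heuristically that (3) should be much faster than steepest descent if most blocks have this property. We know of no analysis of this suggestion, and we ask whether the full one-dimensional gain follows from it.

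Steepest descent with a constant stepsize needs on the order of $\kappa$ iterations to halve the error. The full gain would be a count of $L/\lambda$ cycles, which is smaller by the factor $\Lambda/L$. In one dimension this factor is $\sum_iQ_i/\max_iQ_i$, and it equals $m$ for identical blocks. The count $L/\lambda$ is also what one obtains in expectation for consistent problems when blocks are sampled at random [StV09], [NSW16]. In a fixed order it cannot be obtained without some condition on the blocks.

*Example* 1. Let $m\ge4$ be even and let $a_\pm=(\pm1,\sqrt{m-1})'/\sqrt m$. Let the first $m/2$ blocks be $\frac12(a_+'x)^2$ and the others $\frac12(a_-'x)^2$. Then $L=\lambda=1$ and $\kappa=m-1$.

For $\alpha^k\in[0,1]$, each half of a cycle moves $x$ toward, but not past, its projection on one of the lines $a_\pm'x=0$. These lines bound the cone $\sqrt{m-1}\,|x_2|\le x_1$, in which $|a_\pm'x|\le2x_1/\sqrt m$. Thus the cone is invariant, and from $x^0=(1,0)'$ we get $x_1^k\ge(1-2/m)^{2k}$. For any such stepsizes, halving the error takes $\Omega(m)$ cycles.

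For consistent problems and an arbitrary order, Oswald and Zhou [OsZ15], building on [Osw94], obtain a bound of $O(\kappa\log m)$ cycles. Further worst-case results for cyclic orders are given in [SuY21], [YuD26]. The linear rates of [MKR20] and [FTS23] for general blocks use stepsizes $O(1/(mL))$, and so do not improve on steepest descent. Larger stepsizes are covered in [MKR20] when every block is strongly convex, with a rate governed by the worst block. Kim, Cha, and Yun [KCY25] discuss the difficulty of the regime of fewer than $\kappa$ cycles and prove lower bounds for constant stepsizes. The assumption closest to ours is the "gradient confusion" bound of Sankararaman et al. [SDX20]. It restricts all pairwise inner products $\nabla f_i'\nabla f_j$, and it is analyzed for random sampling with stepsizes below $2/(mL)$.

In this paper we show that *the angle condition yields the full gain, up to an additive polylogarithmic term, but only if the stepsize oscillates*. The reason is that under (4), a cycle with stepsize $\alpha$ reliably reduces the components of the error whose curvature is near $1/\alpha$, up to a logarithmic factor. Unlike steepest descent, it may leave components of much larger curvature almost unchanged. The stepsize must therefore visit all scales. It must also do so repeatedly, because a little error passes from one scale to another.

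In section 2 we prove the upper bound for problem (2), assuming that the blocks satisfying (4) carry a fixed fraction of $Q$. We also prove the lower bound for monotone stepsizes. In section 3 we treat general convex blocks by a different argument, assuming that all of them satisfy the angle condition up to a tolerance. When $f^*>0$, both upper bounds give convergence only to a neighborhood of $x^*$. In section 4 we remove this limitation for problem (2), when all blocks satisfy (4), by using incremental cycles to scale steepest descent.

Periodic parameter sequences that visit all scales go back to the alternating direction method [PeR55], whose classical analysis concerns two commuting matrices. Here there are $m$ blocks, and no commutativity is assumed.

## 2. Linear least squares problems.

We will often use the standard inequality

$$\|\psi_i-y\|^2\le\|\psi_{i-1}-y\|^2+2\alpha^k\big(f_i(y)-f_i(\psi_i)\big)\qquad\forall\,y,\tag{5}$$

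valid for $\alpha^k\le1/L$. It follows by combining convexity with the bound $f_i(\psi_i)\le f_i(\psi_{i-1})-\frac12\alpha^k\|\nabla f_i(\psi_{i-1})\|^2$.

PROPOSITION 2.1. *Consider problem* (2). *Let $\mathcal A$ be the set of indices satisfying* (4), *and assume that for some $\theta\in(0,1]$,*

$$\sum_{i\in\mathcal A}Q_i\succeq\theta Q .$$

*Then the following hold for method* (3), *with any order in each cycle:*

(a) *Let the stepsizes be periodic with period $2\ell$, where*

$$\alpha^k=\min\{1,4^{k-\ell}\}/L,\qquad k=0,\ldots,2\ell-1.\tag{6}$$

*Let $N=(24L/\lambda+150\ell^2)/\theta$. Then for all multiples $k$ of $2\ell$,*

$$\|x^k-x^*\|^2\le e^{-k/N}\|x^0-x^*\|^2+4Nf^*/L .$$

(b) *Let the stepsize be constant and equal to $\alpha=\min\{1/L,\,1/(\ell\sqrt{\lambda\Lambda})\}$. Let $N=24\max\{L/\lambda,\ell\sqrt\kappa\}/\theta$. Then for all $k$,*

$$\|x^k-x^*\|^2\le e^{-k/N}\|x^0-x^*\|^2+96f^*/(\theta\lambda).$$

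*Proof.* We translate so that $x^*=0$. Then $\sum_i\|b_i\|^2=2f^*$ and $f(x)=f^*+\frac12x'Qx$. Define

$$s^k=\ell\alpha^k,\qquad y^k=(I+s^kQ)^{-1}x^k,\qquad E^k=\|x^k\|^2-\|x^{k+1}\|^2+4\alpha^kf^*.$$

Both parts rest on an estimate for a single cycle.

LEMMA 2.1. *If $0<\alpha^k\le1/L$, then $E^k\ge2\alpha^kf^*$ and*

$$\theta\alpha^k\,(y^k)'Qy^k\le6E^k.\tag{7}$$

*Proof.* We drop the index $k$. Let $u_i=A_i\psi_{i-1}$, and let $u$ and $b$ be the vectors formed by stacking the $u_i$ and the $b_i$. Since $\alpha\|A_i\|^2\le1$,

$$\|\psi_i\|^2\le\|\psi_{i-1}\|^2-2\alpha u_i'(u_i-b_i)+\alpha\|u_i-b_i\|^2=\|\psi_{i-1}\|^2-\alpha\|u_i\|^2+\alpha\|b_i\|^2 .$$

This is the energy inequality of [HSK96]. Summing it gives

$$\alpha\|u\|^2+2\alpha f^*\le E.\tag{8}$$

Let $R=(I+sQ)^{-1}$. For $i\in\mathcal A$ and all $z$ we have

$$\|A_i(I+sQ)z\|^2=\|A_iz\|^2+s\,z'(Q_iQ+QQ_i)z+s^2\|A_iQz\|^2\ge\|A_iz\|^2,\tag{9}$$

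so $\|A_iR\psi_{i-1}\|\le\|u_i\|$. Since $\psi_0=\psi_{i-1}+\alpha\sum_{j<i}A_j'(u_j-b_j)$, we also have

$$A_iy=A_iR\psi_{i-1}+\alpha\sum_{j<i}A_iRA_j'(u_j-b_j).\tag{10}$$

The matrix with blocks $A_iRA_j'$ has norm $\|R^{1/2}QR^{1/2}\|\le1/s$. We bound its strictly lower triangular part by the familiar dyadic argument (cf. [Osw94]). Classify the pairs $j<i$ by the leading binary digit in which $i-1$ and $j-1$ differ. There are $\ell$ classes, and each consists of submatrices with disjoint rows and disjoint columns. Hence the triangular part has norm at most $\ell/s=1/\alpha$.

Stacking (10) over $i\in\mathcal A$, we obtain

$$\sqrt{\theta\,y'Qy}\le\|u\|+\|u-b\|\le2\|u\|+\|b\| .$$

Thus $\theta y'Qy\le6\|u\|^2+6f^*$, and (7) follows from (8). □

(a) We consider one period and let $E=\sum_{k=0}^{2\ell-1}E^k$. Define

$$W^k=\min_y\big\{s^ky'Qy+\|x^k-y\|^2\big\},$$

and note that the minimum is attained at $y^k$. Since $s^0\Lambda\le\ell m4^{-\ell}\le1$, we have by (7)

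$$W^0=s^0(y^0)'Qy^0+(s^0)^2\|Qy^0\|^2\le2s^0(y^0)'Qy^0\le12\ell E^0/\theta .$$

Summing (5) over a cycle gives $\|x^{k+1}-y^k\|^2\le\|x^k-y^k\|^2+2\alpha^kf(y^k)$. Using $y^k$ as a trial point in the definition of $W^{k+1}$, we obtain

$$W^{k+1}\le W^k+(s^{k+1}-s^k+\alpha^k)(y^k)'Qy^k+2\alpha^kf^*\le W^k+25\ell E^k/\theta .$$

Here we used Lemma 2.1 and $s^{k+1}-s^k+\alpha^k\le4\ell\alpha^k$. It follows that

$$\|x^k-y^k\|^2\le W^k\le37\ell E/\theta,\qquad k=0,\ldots,2\ell-1 .$$

For $k=\ell,\ldots,2\ell-1$ the stepsize is $1/L$, so (7) gives $\|y^k\|^2\le6LE^k/(\theta\lambda)$. For these $k$, (5) with $y=0$ then yields

$$\|x^{2\ell}\|^2\le\|x^k\|^2+\frac{2\ell f^*}L\le\frac{74\ell E}\theta+\frac{12LE^k}{\theta\lambda}+\frac{2\ell f^*}L .$$

Averaging over these $\ell$ values of $k$, we get

$$\|x^{2\ell}\|^2\le KE+\frac{2\ell f^*}L,\qquad K=\frac1\theta\Big(74\ell+\frac{12L}{\ell\lambda}\Big).$$

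Now $E\le\|x^0\|^2-\|x^{2\ell}\|^2+8\ell f^*/L$ and $K+1\le N/(2\ell)$. Therefore

$$\|x^{2\ell}\|^2\le(1-2\ell/N)\|x^0\|^2+8\ell f^*/L,$$

and the result follows by iteration.

(b) We have $(s^k)^2\le1/(\lambda\Lambda)$. Hence every eigenvalue $\nu$ of $Q$ satisfies

$$(1+s^k\nu)^2/\nu\le2/\nu+2(s^k)^2\nu\le4/\lambda,$$

so $(y^k)'Qy^k\ge\lambda\|x^k\|^2/4$. Since $N=24/(\theta\alpha\lambda)$, (7) gives $\|x^{k+1}\|^2\le(1-1/N)\|x^k\|^2+4\alpha f^*$. The result again follows by iteration. □

The constant $L$ may be any upper bound on the curvature of the blocks. If we increase it, when necessary, to $\lambda\ell^2$, the order of $N$ in part (a) is unchanged and the residual term becomes $O(f^*/(\theta\lambda))$. In one dimension, $2f^*/\lambda$ is the variance of the block minima, weighted by the $Q_i$. Thus the residual term corresponds to the interval that appears in [Ber97].

The next proposition shows that the factor $\sqrt\kappa$ in part (b) cannot be avoided, even with diminishing or increasing stepsizes. The construction places the blocks on a regular polygon, a device also used in [KCY25], and couples them weakly to a direction of small curvature.

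PROPOSITION 2.2. *Let $m\ge10^6$, $\omega=2\pi/m$, $\delta=m^{-3}$, and $a_t=(\cos\omega t,\sin\omega t)'$. Consider the blocks $f_i(x)=\frac12x'Q_ix$ on $\Re^3$, taken in the order $1,\ldots,m$, where*

$$Q_i=\begin{pmatrix}a_ia_i'&\delta a_i\\ \delta a_i'&1/m\end{pmatrix}.$$

*All of them satisfy* (4), *and we have $1\le\|Q_i\|\le2$, $\lambda=1$, and $\kappa=m/2$. If $k\le\sqrt m/1000$ and $\alpha^0,\ldots,\alpha^{k-1}\in[0,1]$ is nonincreasing or nondecreasing, there is a unit vector $x^0$ for which $\|x^k-x^*\|\ge m^{-3}$.*

*Proof.* We have $x^*=0$ and $Q=\operatorname{diag}(m/2,m/2,1)$. The matrices $Q_i$ are positive semidefinite because $\delta^2\le1/m$. Condition (4) reduces to $\delta^2(m/2+1)^2\le2$, which holds.

Number the individual steps $t=1,\ldots,km$, let $\alpha_t$ be the stepsize of step $t$, and write $x^k=\Phi x^0$. We must show that $\|\Phi\|\ge\delta$. Transposing $\Phi$ reverses the order of the steps, and the reflection taking $a_t$ to $a_{1-t}$ restores the original order of the blocks. We may therefore assume that the stepsizes are nonincreasing.

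Expanding the product in powers of $\delta$ gives $\Phi=\Phi_0+\delta\Phi_1+\Phi_2$, where

$$\|\Phi_2\|\le(1+\delta)^{km}-1-km\delta\le(km\delta)^2\le10^{-6}\delta .$$

Let $\gamma=400/m$. If $\alpha_1<\gamma$, the $(3,3)$ entry of $\Phi_0+\delta\Phi_1$ is at least $1-k\gamma\ge1/2$, and we are done. Otherwise, let $\tau$ be the last step with $\alpha_\tau\ge\gamma$.

Let $c_t=(-\sin\omega t,\cos\omega t)'$, and define

$$y_0=c_1,\qquad y_t=(I-\alpha_ta_ta_t')y_{t-1},\qquad u_t=a_t'y_{t-1},\qquad v_t=c_t'y_{t-1}.$$

The norms $\|y_t\|$ are nonincreasing and at most 1. For $x^0=(y_0,0)$, the third coordinate of $(\Phi_0+\delta\Phi_1)x^0$ is $-\delta Z$, where

$$Z=\sum_t\alpha_tu_tw_t,\qquad w_t=\prod_{r>t}(1-\alpha_r/m).$$

It suffices to prove that $Z\ge1.4$. We use two identities, both obtained from $y_t=(1-\alpha_t)u_ta_t+v_tc_t$. With $h_t=c_{t+1/2}'y_t$, they are

$$u_{t+1}=(1-\alpha_t)u_t\cos\omega+v_t\sin\omega,\tag{11}$$

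$$h_{t-1}-h_t=(2-\alpha_t)u_t\sin(\omega/2).\tag{12}$$

Consider first the steps $t\le\tau$. Write $(u_t,v_t)=\|y_{t-1}\|(\sin\phi_t,\cos\phi_t)$. Then $\phi_1=0$ and

$$\phi_{t+1}=\omega+\arctan\big((1-\alpha_t)\tan\phi_t\big).$$

For $\bar\phi=2\omega/\gamma=\pi/100$ we have

$$\bar\phi-\arctan\big((1-\gamma)\tan\bar\phi\big)\ge\gamma\sin\bar\phi\cos\bar\phi\ge\omega .$$

By induction, $\phi_t\in[0,\bar\phi]$ for $t\le\tau+1$. In particular, the terms of $Z$ with $t\le\tau$ are nonnegative. A second induction, using (11) and the monotonicity of the stepsizes, gives $u_t\le\omega/\alpha_t$ for $t\le\tau$. By (12), a cycle with stepsize $\alpha\ge\gamma$ thus decreases $h_t$ by at most $4\pi^2/(m\alpha)$.

Let $C$ be the last cycle whose stepsize is at least $m^{-1/2}$, or the first cycle if there is no such cycle. In either case $C$ ends no later than step $\tau$. Up to its end, $h_t$ decreases from $h_0=\cos(\omega/2)$ by at most

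$$\max\{4\pi^2k/\sqrt m,\ 4\pi^2/400\}<0.099 .$$

Hence for $t\in C$ we have $\|y_{t-1}\|\ge0.9$ and $v_t\ge0.89$. All later cycles have stepsizes below $m^{-1/2}$, so for $t\in C$,

$$w_t\ge(1-1/m)^{m-1}(1-k/\sqrt m)>1/3 .$$

From (11) we get $\alpha_tu_t\ge u_t-u_{t+1}+v_t\sin\omega-\omega^2/2$. Therefore

$$\sum_{t\in C}\alpha_tu_t\ge-\bar\phi+0.89\,m\sin\omega-m\omega^2/2>5 .$$

The steps $t\le\tau$ thus contribute at least $5/3$ to $Z$.

Consider now the steps $t>\tau$. Their stepsizes sum to at most $400k$, and $1-w_t\le400k/m$. Replacing $w_t$ by 1 therefore changes their contribution by at most $(400k)^2/m\le0.16$. By (12),

$$\alpha_tu_t=\beta_t(h_{t-1}-h_t),\qquad\beta_t=\frac{\alpha_t}{(2-\alpha_t)\sin(\omega/2)},$$

where the $\beta_t$ are nonincreasing and lie in $[0,200]$. The partial sums of the differences satisfy

$$h_\tau-h_t\ge h_\tau-\|y_\tau\|=-\|y_\tau\|\big(1-\cos(\phi_{\tau+1}-\omega/2)\big)\ge-\bar\phi^2/2 .$$

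Summation by parts gives $\sum_{t>\tau}\alpha_tu_t\ge-100\bar\phi^2>-0.1$. We conclude that $Z\ge5/3-0.26>1.4$. □

On this problem, the sawtooth (6) attains relative error $m^{-3}$ in $O(\log^3m)$ cycles. The constant stepsize of Proposition 2.1(b) attains it in $O(\sqrt m\log^2m)$ cycles, so the lower bound is sharp up to logarithmic factors.

We note three complements to these results.

(1) Blocks that satisfy (4) must be counted by their curvature, as in Proposition 2.1, and not by their number. Indeed, one may append to Example 1 any number of blocks that depend only on a third variable. They satisfy (4), and they do not accelerate the first two coordinates.

(2) Proposition 2.1 tolerates some obtuse angles. Suppose that the indices in $\mathcal A$ satisfy only $Q_iQ+QQ_i\succeq-\beta Q_i$, and take $L\ge2\ell\beta$. Then (9) holds with a factor $1/2$ on its right side, and the proposition holds with $\theta/2$ in place of $\theta$.

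(3) Proposition 2.2 is not an artifact of the weak inequality in (4). Adding a small positive multiple of $I$ to each $Q_i$ makes (4) strict. The lower bound survives, because its proof has slack and the set of admissible stepsize sequences is compact.

## 3. Convex data blocks.

We now return to problem (1) and assume that for some scalars $\eta_i\ge0$,

$$\nabla f_i(x)'\nabla f(x)\ge-\eta_i\qquad\forall\,x,\ i=1,\ldots,m.\tag{13}$$

We write $\eta=\sum_i\eta_i$. Such scalars exist whenever the angle between $\nabla f_i$ and $\nabla f$ is at most 90 degrees outside a bounded set. For one-dimensional least squares problems, one may take $\eta=\lambda f^*/2$.

We use a longer sawtooth, whose teeth are decreasing. Let

$$T_j=\frac{2^j}\Lambda,\qquad J=\lceil\log_2(64\kappa)\rceil,\qquad\epsilon=\frac1{128\ell^2(J+1)},\qquad p=\Big\lceil\frac{20}{\epsilon^2}\ln\frac4\epsilon\Big\rceil,$$

so that $64\le\lambda T_J<128$.

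- *Stage* $j$ consists of $p_j=\max\{p,\lceil34LT_j\rceil\}$ cycles with stepsize $T_j/p_j$.
- *Sweep* $q$ consists of stages $q,q-1,\ldots,0$, in this order.
- A *period* consists of sweeps $0,1,\ldots,J$.

All stepsizes are at most $1/(34L)$. The stepsizes of the cycles in sweeps $0,\ldots,q$ sum to less than $4T_q$. The number $N$ of cycles in a period satisfies

$$N\le p(J+1)^2+136LT_J=O(L/\lambda+\ell^9).\tag{14}$$

To verify the last estimate, note that $p(J+1)^2=O(\ell^4J^4\log(\ell J))$ and $J\le7+\ell+\log_2(L/\lambda)$, and distinguish whether or not $\log_2(L/\lambda)\le\ell$.

PROPOSITION 3.1. *Assume* (13), *and let method* (3) *repeat the above period, with any order in each cycle. Then for all integers $j\ge0$,*

$$\|x^{jN}-x^*\|^2\le4^{-j}\|x^0-x^*\|^2+\frac{280f^*}\lambda+\frac{700\eta}{\lambda^2}.$$

*Proof.* We first analyze the incremental proximal method (see [Ber11]), and then compare it with (3). For a differentiable convex function $g$ and $t>0$, let

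$$M_t^g(x)=\min_y\Big\{g(y)+\frac{\|y-x\|^2}{2t}\Big\},$$

and let $P_t^g(x)$ be the minimizing point. We omit the superscript when $g=f$. The mapping $P_t^g$ is nonexpansive. The point $z=P_t^g(x)$ satisfies $x-z=t\nabla g(z)$ and

$$\|z-y\|^2\le\|x-y\|^2-\|z-x\|^2+2t\big(g(y)-g(z)\big)\qquad\forall\,y.\tag{15}$$

A *proximal cycle* with stepsize $\alpha$ applies the mappings $P_\alpha^{f_i}$ one after another.

Call $g$ a *partial sum* if it is the sum of a subset of the blocks, and let $\eta_g$ be the sum of the corresponding $\eta_i$. Then $\nabla g'\nabla f\ge-\eta_g$. The gradient inequality at the proximal point gives

$$g\big(P_t(x)\big)\le g(x)+t\eta_g,\qquad f\big(P_t^g(x)\big)\le f(x)+t\eta_g.\tag{16}$$

For $\eta_g=0$ this is a classical property of monotone operators that form an acute angle [Bre73]. We need a stronger version of the first inequality, in which $g$ is evaluated at an arbitrary nearby point and no Lipschitz constant appears. Let $\rho=(4/\epsilon)\ln(4/\epsilon)$.

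LEMMA 3.1. *Let $g$ be a partial sum, let $\sigma>0$, and let $s=\rho\sigma$. Then for all $a,b\in\Re^n$,*

$$g\big(P_s(a)\big)\le(1+\epsilon)\Big(g(b)+s\eta_g+\frac{\|a-b\|^2}{2\sigma}\Big).$$

*Proof.* Let $y=P_s(a)$, $d=\|a-b\|$, and $\bar g=g(b)+s\eta_g$. For $t>0$, let

$$z=P_t^g(y),\qquad G=\nabla g(z)=(y-z)/t,\qquad B(t)=g(y)-g(z)-t\|G\|^2 .$$

Using in turn the convexity of $g$, the convexity of $f-g$, and (13), we have

$$B(t)\le\big(\nabla g(y)-\nabla g(z)\big)'(y-z)\le\big(\nabla f(y)-\nabla f(z)\big)'(y-z)\le t\nabla f(y)'G+t\eta_g .$$

Since $s\nabla f(y)=a-y$ and $g(z)\ge0$, we also have

$$s\nabla f(y)'G=(a-b)'G-t\|G\|^2+(b-z)'G\le\frac{d^2}{4t}+g(b).$$

Hence $B(t)\le t\bar g/s+d^2/(4s)$.

The derivative of $M_t^g(y)$ with respect to $t$ is $-\|G\|^2/2$. Therefore the function $\chi(t)=(g(y)-M_t^g(y))/t$ has derivative $-B(t)/t^2$. We integrate from $\sigma$ to $s$, use $\chi(s)\le g(y)/s$, and multiply by $\sigma$, to obtain

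$$g(y)-M_\sigma^g(y)\le\frac{g(y)}\rho+\frac{\ln\rho}\rho\,\bar g+\frac{d^2}{4\rho\sigma}.$$

On the other hand, taking $P_s(b)$ as a trial point and using (16) and nonexpansiveness, we get $M_\sigma^g(y)\le\bar g+d^2/(2\sigma)$. Since $\ln\rho\ge1/2$, these two inequalities give

$$g(y)\le\frac{\rho+\ln\rho}{\rho-1}\Big(\bar g+\frac{d^2}{2\sigma}\Big).$$

The fraction is at most $1+\epsilon$, because $1+\epsilon+\ln\rho\le2+2\ln(4/\epsilon)\le\epsilon\rho$. □

The next lemma is a quantitative product formula; for the qualitative theory see [KaM78]. Its proof lumps the blocks in pairs, $\ell$ times over.

LEMMA 3.2. *Let $\bar p\ge p$ be an integer, and let $T=\bar p\alpha$. Starting from $x$, let $\hat x$ be obtained by $\bar p$ proximal cycles with stepsize $\alpha$, in any orders. Let $\tilde x$ be obtained from $x$ by $\bar p$ applications of $P_\alpha$. Then*

$$\|\hat x-\tilde x\|^2\le16\ell^2\epsilon T\big(f(x)+T\eta\big).$$

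*Proof.* By adding zero blocks, we may assume that $m=2^\ell$. For $j=0,\ldots,\ell$, define *method* $j$ as follows. In each cycle, it lumps the blocks into consecutive groups of $2^j$, and it takes one proximal step with stepsize $\alpha$ for each group. All methods start at $x$. Method 0 ends at $\hat x$, and method $\ell$ ends at $\tilde x$.

Each step of a method has a *value*, namely the value of its group at the new point. By summing (15) with $y=x$, we see that the values of all steps of any one method sum to at most $\bar pf(x)$.

We compare the iterate $u$ of method $j$ with the iterate $v$ of method $j+1$. Let $\sigma=5\alpha$ and $s=\rho\sigma$. Since $\bar p\ge5\rho/\epsilon$, we have $s\le\epsilon T$. Define

$$\Theta(u,v)=\min_y\big\{\|u-y\|^2+\|v-y\|^2+4sf(y)\big\}.$$

The minimum is attained at $y=P_s(a)$, where $a=(u+v)/2$. Moreover,

$$\|u-v\|^2\le2\Theta(u,v),\qquad\Theta(x,x)\le4sf(x).$$

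Let the next group of method $j+1$ be $g=g_1+g_2$, where $g_1$ and $g_2$ are the next two groups of method $j$. Set

$$u_1=P_\alpha^{g_1}(u),\qquad u_2=P_\alpha^{g_2}(u_1),\qquad v_1=P_\alpha^g(v),$$

$$F=g_1(u_1)+g_2(u_2)+g(v_1),\qquad V=\|u_1-u\|^2+\|u_2-u_1\|^2+\|v_1-v\|^2 .$$

Applying (15) three times with $y=P_s(a)$ gives

$$\Theta(u_2,v_1)-\Theta(u,v)\le4\alpha g(y)-2\alpha F-V.\tag{17}$$

For $i=1,2$, apply Lemma 3.1 to $g_i$ with $b=(u_i+v_1)/2$. By convexity, the two values $g_i(b)$ sum to at most $F/2$. By the Cauchy–Schwarz inequality, the two quantities $\|a-b\|^2$ are at most $V/2$ and $3V/4$, respectively. Thus

$$g(y)\le(1+\epsilon)\Big(\frac F2+s\eta_g+\frac V{8\alpha}\Big).$$

Since $\epsilon\le1$, the right side of (17) is at most $2\alpha\epsilon F+8\alpha s\eta_g$.

The quantities $F$ sum to at most $2\bar pf(x)$ over the whole run. Hence the final value of $\Theta$ is at most

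$$4sf(x)+4\epsilon Tf(x)+8Ts\eta\le8\epsilon T\big(f(x)+T\eta\big).$$

The squared distance between the end points of methods $j$ and $j+1$ is at most twice this amount. The triangle inequality over $j=0,\ldots,\ell-1$ completes the proof. □

We now run one period with proximal cycles, starting from $z_{-1}=x^0$. Let $z_q$ be the point reached at the end of sweep $q$, and let $d_0=\|x^0-x^*\|^2$.

In the setting of Lemma 3.2, the values of $f$ decrease along the iterates leading to $\tilde x$. Summing (15) therefore gives the standard bound $f(\tilde x)\le M_T(x)$. Taking $\tilde x$ as a trial point, we obtain

$$M_{T/2}(\hat x)\le f(\tilde x)+\frac{\|\hat x-\tilde x\|^2}T\le M_T(x)+\frac{f(x)+T\eta}{8(J+1)}.\tag{18}$$

By (16), the starting point $x$ of stage $j$ in sweep $q$ satisfies $f(x)+T_j\eta\le f(z_{q-1})+2T_q\eta$. Adding (18) over the stages of the sweep gives

$$M_{T_{-1}}(z_q)\le M_{T_q}(z_{q-1})+\tfrac18f(z_{q-1})+\tfrac14T_q\eta.\tag{19}$$

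We bound the two envelopes in (19). Since $f\ge0$, we have $\|\nabla f\|^2\le2\Lambda f$. Hence

$$M_t(x)\ge f(x)-\tfrac t2\|\nabla f(x)\|^2\ge(1-t\Lambda)f(x),$$

and the left side of (19) is at least $f(z_q)/2$. Also, (15) with $y=x^*$ gives $\|z_{q-1}-x^*\|^2\le d_0+8T_qf^*$, so that

$$2T_qM_{T_q}(z_{q-1})\le d_0+10T_qf^* .$$

Multiplying (19) by $2T_q$, we find

$$T_qf(z_q)\le\tfrac12T_{q-1}f(z_{q-1})+C_q,\qquad C_q=d_0+10T_qf^*+\tfrac12T_q^2\eta .$$

The $C_q$ are nondecreasing, and $T_{-1}f(x^0)\le T_{-1}f^*+d_0/4\le2C_0$. By induction,

$$T_qf(z_q)\le2C_q,\qquad q=0,\ldots,J.\tag{20}$$

By strong convexity and $64\le\lambda T_J<128$, it follows that

$$\|z_J-x^*\|^2\le\frac{d_0}{16}+\frac{40f^*}\lambda+\frac{256\eta}{\lambda^2}.\tag{21}$$

It remains to compare the gradient and proximal methods, run with the same stepsizes and orders. Suppose that for a block $g$, the first moves from $\psi$ to $\psi^+$ and the second from $\phi$ to $\phi^+$. Adding (5) with $y=\phi^+$ and (15) with $y=\psi$ gives

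$$\|\psi^+-\phi^+\|^2\le\|\psi-\phi\|^2+2\alpha\big(g(\psi)-g(\psi^+)\big).$$

Moreover,

$$g(\psi)-g(\psi^+)\le\alpha\|\nabla g(\psi)\|^2\le2\alpha Lg(\psi)\le g(\psi)/17,$$

so that $g(\psi)-g(\psi^+)\le g(\psi^+)/16$. By (5) with $y=x^*$, the terms $2\alpha g(\psi^+)$ sum to at most $d_0+8T_Jf^*$ over the period. Thus

$$\|x^N-z_J\|^2\le\frac{d_0}{16}+\frac{64f^*}\lambda .$$

Combining this with (21), we obtain

$$\|x^N-x^*\|^2\le\frac{d_0}4+\frac{208f^*}\lambda+\frac{512\eta}{\lambda^2},$$

and the proposition follows by iteration. □

The constant $L$ enters this proof only in the final comparison. For the incremental proximal method we may therefore take $p_j=p$, and (21) is then reached in $O(\ell^4J^4\log(\ell J))$ cycles.

## 4. Scaling and discussion.

The aim of [Ber97] was to combine the early speed of LMS with linear convergence to the exact solution. When all blocks of problem (2) satisfy (4), the early speed can be kept throughout, up to logarithmic factors. We use incremental cycles to construct a scaling matrix for steepest descent. The matrix is a sum over scales, in the manner of the multilevel preconditioners of [BPX90].

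Consider the homogeneous blocks $\frac12x'Q_ix$ in a fixed order. Let $\Psi_q$ be the matrix that represents sweeps $0,\ldots,q$ of section 3, performed with proximal cycles. Define

$$\Phi_{-1}=I,\qquad\Phi_q=\Phi_{q-1}\Psi_q,\qquad D=\sum_{q=-1}^JT_q\Phi_q\Phi_q' .$$

Each proximal step is the symmetric matrix $(I+\alpha Q_i)^{-1}$. Thus $\Psi_q'$ consists of the same steps as $\Psi_q$, in reverse order.

PROPOSITION 4.1. *Suppose that all blocks of problem* (2) *satisfy* (4), *and let $L=\max_i\|Q_i\|$. The problem need not be consistent. Then the following hold:*

(a) *We have*

$$\frac1{8(J+2)}\,Q^{-1}\preceq D\preceq4(J+2)\,Q^{-1}.$$

(b) *There is a deterministic method that, given $L$, $\lambda$, $\Lambda$, and $\zeta\in(0,1/2]$, finds a point $x$ with $f(x)-f^*\le\zeta\,(f(x^0)-f^*)$. It stores $O(J)$ vectors, visits the blocks in forward and backward cycles, and uses*

$$O\big((L/\lambda+\ell^{10})\log^3(m\kappa)\log(1/\zeta)\big)$$

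*multiplications of a vector by each $A_i$ and $A_i'$.*

*Proof.* (a) The homogeneous blocks satisfy (13) with $\eta=0$, and their sum has optimal value 0. Hence (20) gives $\|Q^{1/2}\Psi_q\|^2\le4/T_q$. By (16), no proximal step increases $x'Qx$. It follows that $\|Q^{1/2}\Phi_q\|^2\le4/T_q$, and this also holds for $q=-1$. Thus $T_q\Phi_q\Phi_q'\preceq4Q^{-1}$ for all $q$, which proves the upper bound.

For the lower bound, fix a vector $r$ and let $r_q=\Phi_q'r$, so that $r_q=\Psi_q'r_{q-1}$. Summing (15) over the steps of $\Psi_q'$ gives

$$\|r_q-y\|^2\le\|r_{q-1}-y\|^2+4T_q\,y'Qy\qquad\forall\,y .$$

Choosing $y=Q^{-1}(r_{q-1}-r_q)/(4T_q)$, we obtain

$$\|Q^{-1/2}(r_{q-1}-r_q)\|^2\le8T_{q-1}\|r_{q-1}\|^2,\qquad q=0,\ldots,J.$$

We also have $\|Q^{-1/2}r_J\|^2\le T_J\|r_J\|^2$. Now write $r=r_J+\sum_{q=0}^J(r_{q-1}-r_q)$. The Cauchy–Schwarz inequality gives

$$r'Q^{-1}r\le8(J+2)\sum_{q=-1}^JT_q\|r_q\|^2=8(J+2)\,r'Dr .$$

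(b) To compute $Dr$, we store $r_0,\ldots,r_J$ and evaluate

$$Dr=T_{-1}r+\Psi_0\big(T_0r_0+\Psi_1(T_1r_1+\cdots)\big).$$

As in (14), this takes at most $2p(J+1)^3+544LT_J=O(L/\lambda+\ell^{10})$ proximal cycles.

Replace each factor $(I+\alpha Q_i)^{-1}$ by $\sum_{j<\nu}(-\alpha Q_i)^j$, and let $\tilde D$ be the resulting matrix. Each new factor is symmetric, has norm at most 1, and differs from the old one by at most $34^{-\nu}$. If $H$ is the number of factors in $\Phi_J$, then

$$\|\tilde D-D\|\le4T_JH\,34^{-\nu}.$$

Now $D\succeq T_{-1}I$ and $T_J/T_{-1}\le256\kappa$. Also, since $L\le\Lambda$, the number $H$ is bounded by a polynomial in $m\kappa$. Hence some $\nu=O(\log(m\kappa))$ ensures that $\frac12D\preceq\tilde D\preceq\frac32D$.

By part (a), the iteration

$$x:=x-\frac1{6(J+2)}\,\tilde D\,\nabla f(x)$$

then multiplies $\|Q^{1/2}(x-x^*)\|$ by at most $1-1/(96(J+2)^2)$. So $O(J^2\log(1/\zeta))$ iterations suffice, and the stated count follows. □

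We close with the limitations of these results.

(1) The angle condition is a substantial restriction. It holds when $Q_i$ commutes with $Q$, and it holds near any set of identical positive definite blocks. It allows singular blocks that do not commute with $Q$, as in Proposition 2.2. For a block of rank one, however, it forces the data vector to be an eigenvector of $Q$.

(2) For nonquadratic blocks we have assumed (13) for every $i$. We do not know whether it suffices to assume it for blocks carrying a fixed fraction of the cost.

(3) Proposition 2.2 concerns method (3) with stepsizes chosen in advance. It does not cover adaptive stepsizes, or the intermediate methods of [Ber97].

(4) We have not optimized the constants or the powers of the logarithms, and we report no computations. The schedules of sections 3 and 4 are meant to establish rates. The rule (6), which requires only $L$ and $m$, is the natural one to test in practice.

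## REFERENCES

[Ber97] D. P. Bertsekas, *A new class of incremental gradient methods for least squares problems*, SIAM J. Optim., 7 (1997), pp. 913–926.

[Ber11] D. P. Bertsekas, *Incremental proximal methods for large scale convex optimization*, Math. Program., 129 (2011), pp. 163–195.

[BPX90] J. H. Bramble, J. E. Pasciak, and J. Xu, *Parallel multilevel preconditioners*, Math. Comp., 55 (1990), pp. 1–22.

[Bre73] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[FTS23] C. Fan, C. Thrampoulidis, and M. Schmidt, *Fast convergence of random reshuffling under over-parameterization and the Polyak–Łojasiewicz condition*, arXiv:2304.00459, 2023.

[HSK96] B. Hassibi, A. H. Sayed, and T. Kailath, *$H^\infty$ optimality of the LMS algorithm*, IEEE Trans. Signal Process., 44 (1996), pp. 267–280.

[KaM78] T. Kato and K. Masuda, *Trotter's product formula for nonlinear semigroups generated by the subdifferentials of convex functionals*, J. Math. Soc. Japan, 30 (1978), pp. 169–178.

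[KCY25] Y. Kim, J. Cha, and C. Yun, *Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems*, in Proc. International Conference on Machine Learning, 2025; arXiv:2506.04126.

[MKR20] K. Mishchenko, A. Khaled, and P. Richtárik, *Random reshuffling: Simple analysis with vast improvements*, in Advances in Neural Information Processing Systems 33, 2020.

[NSW16] D. Needell, N. Srebro, and R. Ward, *Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm*, Math. Program., 155 (2016), pp. 549–573.

[Osw94] P. Oswald, *On the convergence rate of SOR: A worst case estimate*, Computing, 52 (1994), pp. 245–255.

[OsZ15] P. Oswald and W. Zhou, *Convergence analysis for Kaczmarz-type methods in a Hilbert space framework*, Linear Algebra Appl., 478 (2015), pp. 131–161.

[PeR55] D. W. Peaceman and H. H. Rachford, Jr., *The numerical solution of parabolic and elliptic differential equations*, J. Soc. Indust. Appl. Math., 3 (1955), pp. 28–41.

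[SDX20] K. A. Sankararaman, S. De, Z. Xu, W. R. Huang, and T. Goldstein, *The impact of neural network overparameterization on gradient confusion and stochastic gradient descent*, in Proc. International Conference on Machine Learning, 2020; arXiv:1904.06963.

[StV09] T. Strohmer and R. Vershynin, *A randomized Kaczmarz algorithm with exponential convergence*, J. Fourier Anal. Appl., 15 (2009), pp. 262–278.

[SuY21] R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, Math. Program., 185 (2021), pp. 487–520.

[YuD26] R. Yu and J. Diakonikolas, *Tight convergence bounds for the classical Kaczmarz method*, arXiv:2609.32034, 2026.
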